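# The Optimal Regret Constant for Dynamic Pricing without a Known Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller who learns a demand curve by varying the price usually does not know how long the product will be sold. For demand specified only through its first two moments, den Boer and Zwart (2014) obtained regret $O(T^{1/2+\delta})$ with a policy that does not use the horizon $T$. We determine the optimal regret of such policies, including the leading constant. One policy satisfies $\limsup_T \mathrm{Regret}(T)/\sqrt T\le\Lambda(\gamma)\sigma_R$ for every instance of their model. For exponential family demand, no policy does better outside a null set of parameters. Here $\sigma_R$ is the standard deviation of one period's revenue at the optimal price, $\gamma\in(0,1]$ is the relative cost of the cheapest price experiment, and $\Lambda$ is a universal function defined by a Gaussian control problem. For linear demand with constant variance, $\gamma=1$ and $1.06<\Lambda(1)\le1.136$.

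*Key words:* dynamic pricing; unknown horizon; asymptotic efficiency; stochastic control

## 1. Introduction

A firm that does not know its demand curve has to try prices that it believes to be suboptimal. How much it should spend on this depends on how long it will profit from what it learns. Often that is unknown, and the firm needs one policy that performs well whenever sales end. This paper determines how well such a policy can perform.

Den Boer and Zwart (2014) study this problem for generalized linear demand. Their Controlled Variance Pricing (CVP) keeps each price outside a shrinking taboo interval around the average of the earlier prices. Their main theorem gives regret $O(T^\alpha+T^{1-\alpha}\log T)$ for $\alpha>1/2$, and they ask whether the resulting factor $T^\delta$ can be removed. Under the same assumptions we construct a policy with regret at most $(\Lambda(\gamma)\sigma_R+o(1))\sqrt T$, and we prove that this constant cannot be lowered.

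The constant does not come from a static balance between exploration and exploitation. A seller who keeps learning keeps revising the price. These revisions disperse the prices, which produces information and hence further revisions. This feedback is random and has the same order as deliberate experimentation. We show that a single control problem, which involves the demand model only through $\gamma$, accounts for it exactly.

**Growth rates of the regret.** Broder and Rusmevichientong (2012) prove upper and lower bounds of order $\sqrt T$ for Bernoulli demand. Keskin and Zeevi (2014) prove a lower bound of order $\sqrt T$ for linear demand, and $O(\sqrt T\log T)$ for a class of semi-myopic policies. Later work adds covariates (Zhao et al. 2024) and resource constraints (Ao et al. 2026). These upper and lower bounds do not match in the constant.

**Leading constants.** Wang and Janson (2021) compute the exact asymptotic regret of a particular adaptive controller. Colin et al. (2022) and Wang et al. (2024) optimize exploration in approximate regret models with a known horizon. Two recent papers are closest to ours. Gradina (2026) finds the sharp fixed-horizon constant in a scalar model where only injected random probes are informative, and shows that tapering the probe variance at rate $t^{-1/2}$ costs a factor $\sqrt2$. Jia (2026) reduces the fixed-horizon local minimax regret of an episodic control problem to a Gaussian problem. For prediction with two experts, the optimal constant without a known horizon is due to Harvey et al. (2020). We know of no earlier result of that kind for pricing.

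**Limits of experiments.** Our lower bound uses Le Cam's local asymptotic method and his idea of proving efficiency bounds for almost every parameter (see van der Vaart 1998). Gaussian limits of adaptive experiments are developed by Hirano and Porter (2023), Kuang and Wager (2024) and Adusumilli (2026). In pricing, a substantial amount of information can be collected in a negligible fraction of the time. We therefore take limits along an information clock, as Jia (2026) also does. Our policy restarts at randomly shifted geometric times, a device from online search (Kao et al. 1996).

Section 2 describes the model. Section 3 presents the lower bound, the policy and the main theorem. Section 4 evaluates the constant, and Section 5 concludes. The proofs are in the Appendix, Section 6.

## 2. Model and Notation

In period $t\in\mathbb N$ the seller chooses $p_t\in\mathcal P=[p_l,p_h]$, where $0<p_l<p_h$, and observes demand $D_t$. Given the past and $p_t=p$, the demand is distributed as $D(p)$, with
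$$\mathbb E[D(p)]=h(a_0+a_1p),\qquad \mathrm{Var}[D(p)]=\sigma^2v(\mathbb E[D(p)]).$$
The known function $h$ is $C^2$ on an open interval $\mathcal X$, with $h'>0$. The known function $v$ is positive and continuous on $h(\mathcal X)$. The parameters $a=(a_0,a_1)$ and $\sigma>0$ are unknown. We assume that for some $\rho>2$,
$$\sup_{p\in\mathcal P}\mathbb E\,|D(p)-\mathbb E D(p)|^\rho<\infty. \tag{1}$$

Let $r(p,a)=p\,h(a_0+a_1p)$. We assume that $a$ lies in the set $\Theta$ of parameters for which $a_0+a_1\mathcal P\subset\mathcal X$ and $r(\cdot,a)$ has a unique maximizer $p(a)$ on $\mathcal P$, which is interior and satisfies $r''(p(a),a)<0$. By compactness and the implicit function theorem, $\Theta$ is open and $p(\cdot)$ is $C^1$. An *instance* consists of $a$, $\sigma$ and the laws of the $D(p)$.

A *policy* $\psi$ chooses each price from the past observations, possibly at random. It does not depend on $T$. With $\Delta(p,a)=r(p(a),a)-r(p,a)$, its regret is
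$$\mathrm{Regret}(T,\psi)=\mathbb E\sum_{t=1}^T\Delta(p_t,a).$$

**Notation.** Write $p^*=p(a)$ and
$$\kappa(p)=\kappa(p,a)=\frac{2\Delta(p,a)}{(p-p^*)^2},\qquad w(p)=\frac{h'(a_0+a_1p)^2}{\mathrm{Var}[D(p)]},$$
with $\kappa(p^*)=-r''(p^*,a)$. By Taylor's formula, $\kappa$ is continuous and positive on $\mathcal P\times\Theta$. The main theorem involves
$$\sigma_R=p^*\sqrt{\mathrm{Var}[D(p^*)]},\qquad \Gamma(p)=\frac{\kappa(p)/w(p)}{\kappa(p^*)/w(p^*)},\qquad \gamma=\min_{p\in\mathcal P}\Gamma(p)\in(0,1].$$
These are continuous in the parameters, and $\Gamma$ does not depend on $\sigma$. We also use
$$g=\frac{p^*h'(a_0+a_1p^*)}{\kappa(p^*)},\qquad s=\Big(\frac{g^2}{w(p^*)}\Big)^{1/4},\qquad \ell(q)=\frac{s^2w(p^*)}{w(q)(q-p^*)^2}\quad(q\ne p^*).$$
Differentiating $r'(p(a),a)=0$ gives the first identity below. The other two follow by substitution:
$$\nabla p(a)\cdot(-p^*,1)=g,\qquad \kappa(p^*)s^2=\sigma_R,\qquad \ell(q)\Delta(q,a)=\tfrac12\sigma_R\Gamma(q). \tag{2}$$
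The letter $C$ denotes constants that may change from line to line.

### 2.1. Discussion of Model Assumptions

The model contains that of den Boer and Zwart; if $a_0+a_1p_h=0$ there, extend $h$ and $v$ slightly beyond their domains. Condition (1) is their moment condition, imposed for every price sequence.

A lower bound requires a likelihood. We speak of *exponential family demand* if $\sigma$ is fixed and $D(p)$ has density $\exp(\eta D-\Psi(\eta))$ with respect to a fixed measure, where $\eta=\eta(a_0+a_1p)$ lies in the interior of the natural parameter space. This covers Normal, Poisson and Bernoulli demand with any admissible $h$. Since $\Psi'(\eta(x))=h(x)$, the function $\eta$ is $C^2$ and $(\eta')^2\Psi''=w$.

The number $\Gamma(p)$ is the regret per unit of information about the slope when experimenting at $p$, relative to experimenting near $p^*$. For linear demand with constant variance, $\Gamma\equiv1$. For Poisson demand with $h(x)=x$, we have $\Gamma(p)=2-p/p^*$ and $\gamma=2-p_h/p^*$.

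### 2.2. Estimating the Unknown Parameters

A *class* $\mathcal C$ is specified by a compact set $\Theta_0\subset\Theta$ and numbers $M\ge1$, $\rho>2$. It consists of the instances with $a\in\Theta_0$, $\sigma\in[1/M,M]$, and supremum in (1) at most $M$. For each class, fix a compact $\Theta_1\subset\Theta$ whose interior contains $\Theta_0$. Also fix a compact interval in $h(\mathcal X)$ whose interior contains all mean demands for $a\in\Theta_1$.

To *sample $p$ for $L$ periods* is to charge $p$ for $\lceil L\rceil$ periods, project the average demand onto this interval, and apply $h^{-1}$. Call the result $\hat x$. The Marcinkiewicz–Zygmund inequality, Lyapunov's central limit theorem and the delta method give
$$\mathbb E|\hat x-a_0-a_1p|^\rho\le CL^{-\rho/2},\qquad \sqrt{Lw(p)}\,(\hat x-a_0-a_1p)\Rightarrow N(0,1)\quad(L\to\infty). \tag{3}$$
Both hold conditionally on the past, uniformly over $\mathcal C$ and $p\in\mathcal P$.

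To *fit* two samples is to take the line through the two points $(p,\hat x)$ and replace its coefficient vector by a nearest point of $\Theta_1$.

## 3. Controlled Information Pricing

### 3.1. A Lower Bound for All Policies

We first define the control problem. Let $\theta\sim N(0,1)$ represent the rescaled optimal price, and fix an integer $K\ge2$. The state $(t,y,J,m)$ consists of a clock, an average price, an amount of information and an estimate of $\theta$. It starts at $(1,0,1,0)$.

A *plan* has an arbitrary finite number $N$ of stages. In stage $k=0,\dots,N-1$ it chooses a duration $d_k\ge0$, a price $z_k\in\mathbb R$ and an amount $e_k\ge0$ of purchased information, using earlier signals and independent randomization. Then
$$t_{k+1}=t_k+d_k,\qquad y_{k+1}=\frac{t_ky_k+d_kz_k}{t_{k+1}},\qquad J_{k+1}=J_k+\frac{t_kd_k}{t_{k+1}}(z_k-y_k)^2+e_k. \tag{4}$$
The plan observes a signal $G_k$ which, given $\theta$ and the past, is normal with mean $\theta(J_{k+1}-J_k)$ and variance $J_{k+1}-J_k$. It sets
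$$m_{k+1}=\frac{J_km_k+G_k}{J_{k+1}}=:m_k+\Big(\frac1{J_k}-\frac1{J_{k+1}}\Big)^{1/2}\xi_{k+1}. \tag{5}$$
We require $t_N=K$. The *$\gamma$-cost* of the plan is
$$\mathbb E\sum_{k<N}t_k^{-1/2}\big[d_k(z_k-\theta)^2+\gamma e_k\big]. \tag{6}$$
Let $V_\gamma(K)$ be the infimum of (6) over all plans, and define
$$\Lambda(\gamma)=\limsup_{K\to\infty}\frac{V_\gamma(K)}{\log K}.$$
Corollary 1 shows that this is a limit. Since $V_\gamma\le V_{\gamma'}\le(\gamma'/\gamma)V_\gamma$ for $\gamma\le\gamma'$, the value $V_\gamma(K)$ is continuous in $\gamma$.

The posterior of $\theta$ before stage $k$ is $N(m_k,1/J_k)$. Hence $\xi_{k+1}$ is standard normal and independent of the past; if $J_{k+1}=J_k$, we draw it independently. Also, $(z_k-\theta)^2$ in (6) may be replaced by $(z_k-m_k)^2+1/J_k$. We call this the *innovation form*. Conversely, actions adapted to any filtration with such innovations define a plan with the same cost: draw each action from its conditional law given the earlier actions and innovations.

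A plan is *regular* if $(d_k,z_k,e_k)$ is a bounded continuous function of $(\xi_1,\dots,\xi_k)$, with $d_k$ and $e_k$ bounded away from zero.

**Lemma 1.** *The infimum defining $V_\gamma(K)$ may be taken over regular plans.*

**Proposition 1.** *Suppose that demand is of exponential family type. For every policy $\psi$ and every $K\ge2$,*
$$\limsup_{T\to\infty}\frac{\mathrm{Regret}(T,\psi)}{\sqrt T}\ \ge\ \sigma_R\,\frac{V_\gamma(K)-2}{3+\log K}$$
*for Lebesgue-almost every $a\in\Theta$.*

The proof converts the policy into a plan. The plan buys one extra unit of information at the outset. This keeps it ahead of the policy, so it can imitate the policy's decisions at a bounded extra cost.

### 3.2. The Pricing Policy

Fix a class $\mathcal C$ and $K\ge2$. By Lemma 1 and continuity of $\Gamma$, for each $a\in\Theta_1$ there are a price $q\ne p(a)$ and a regular plan whose $\Gamma(q)$-cost is less than $V_\gamma(K)+1$. Both properties persist near $a$. Compactness gives finitely many pairs (price $q_i$, plan $i$) and a continuous partition of unity $(\chi_i)$ on $\Theta_1$, such that pair $i$ has both properties on the support of $\chi_i$.

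**Pricing policy: Controlled Information Pricing, CIP$(\mathcal C,K)$**

**Initialization.** Draw $U$ uniformly from $[0,1]$. Run consecutive epochs with scales $n=K^U,K^{U+1},K^{U+2},\dots$. Each epoch uses only its own data and consists of two steps.

**Step 1: Estimation.**

(a) Sample $p_l$ and $p_h$ for $\sqrt n$ periods each, and let $\check a$ be the fit. Let $\check\sigma^2$ be the sample variance at $p_l$, divided by $v(h(\check a_0+\check a_1p_l))$ and projected onto $[M^{-2},M^2]$. Let $\check p,\check w,\check g,\check s,\check\ell$ be $p^*,w(p^*),g,s,\ell$ evaluated at $(\check a,\check\sigma)$. Select pair $i$ with probability $\chi_i(\check a)$, and put $q=q_i$.

(b) Sample $\check p$ for $n$ periods and $p_l$ for $\check\ell(p_l)\sqrt n$ periods. Let $\tilde a$ be the fit, and put $\tilde p=p(\tilde a)$. The *residual* of a later sample at price $p$ is $\hat x-\tilde a_0-\tilde a_1p$.

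(c) Sample $\tilde p$ for $n$ periods. Let $\bar Y_0$ be the residual times $\sqrt{n\check w}$.

**Step 2: Pricing.** For $k=0,\dots,N-1$, take $(d_k,z_k,e_k)$ from plan $i$ and do the following.

(a) Sample $\tilde p+\check sn^{-1/4}z_k$, projected onto $\mathcal P$, for $d_kn$ periods. Let $Y_k$ be the residual times $\sqrt{n\check w}$.

(b) Sample $q$ for $e_k\check\ell(q)\sqrt n$ periods. Let $Y_k'$ be the residual times $n^{1/4}\check g/(\check s(q-\check p))$.

(c) Put
$$G_k=\frac{t_kd_k}{t_{k+1}}(z_k-y_k)(Y_k-\bar Y_k)+e_kY_k',\qquad \bar Y_{k+1}=\frac{t_k\bar Y_k+d_kY_k}{t_{k+1}},$$
and compute the next state and $\xi_{k+1}$ from (4) and (5).

**Proposition 2.** *There are constants $B=B(\mathcal C)$ and $B'=B'(\mathcal C,K)$ such that, for all instances in $\mathcal C$ and all $T$,*
$$\mathrm{Regret}(T,\mathrm{CIP}(\mathcal C,K))\le\frac{\sigma_RV_\gamma(K)+B}{\log K}\sqrt T+B'.$$

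We enlarge $\mathcal C$ and $K$ at sparse random times. This removes both the need for prior knowledge and the cost $B/\log K$ of restarting, and gives the main result.

**Theorem 1.**

*(i) There is a policy $\psi^*$, depending only on $h$, $v$ and $\mathcal P$, such that for every instance*
$$\limsup_{T\to\infty}\frac{\mathrm{Regret}(T,\psi^*)}{\sqrt T}\le\Lambda(\gamma)\,\sigma_R.$$

*(ii) For exponential family demand, every policy $\psi$, even one that knows $\sigma$ and the family, satisfies*
$$\limsup_{T\to\infty}\frac{\mathrm{Regret}(T,\psi)}{\sqrt T}\ge\Lambda(\gamma)\,\sigma_R\qquad\text{for almost every }a\in\Theta.$$

### 3.3. Discussion

**3.3.1. Discussion of the Constant.** Comparing Propositions 1 and 2 shows how well the finite control problems approximate $\Lambda$.

**Corollary 1.** *For each $\gamma\in(0,1]$, $V_\gamma(K)=\Lambda(\gamma)\log K+O(1)$.*

We have no closed form for $\Lambda$, but the following bounds are explicit. Put $c=\min\{\gamma,9/10\}$, let $\lambda\in[1/4,1)$ solve $2\lambda^2=(1-c)(1+\lambda)$, and put $L(\gamma)=\sqrt{c(1+\lambda)}$.

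**Proposition 3.**

*(i) $\Lambda(\gamma)\ge L(\gamma)$, with strict inequality for $\gamma>9/10$.*

*(ii) For $\gamma\le9/10$, with $\xi\sim N(0,1)$ and $\nu=\gamma(1+\lambda)/(2\lambda(2+\lambda))$,*
$$\Lambda(\gamma)\le L(\gamma)\Big(1+\tfrac12\mathbb E(\nu\xi^2-1)^+\Big).$$

*(iii) $\Lambda(\gamma)\le\Lambda(1)\le1.136$.*

As $\gamma\to0$, the relative gap between (i) and (ii) is exponentially small in $1/\gamma$. The rule behind (iii) keeps the price at least $0.7\,t^{-1/4}$ away from the average price, on the side of the current estimate. This is den Boer and Zwart's taboo interval, at the exponent $\alpha=1/2$ that their theorem excludes.

**3.3.2. Generality of Result.** Part (i) of Theorem 1 uses only the two moments and (1). Thus knowing that demand is Normal, Poisson or Bernoulli has no first-order value beyond knowing $h$ and $v$. The null set in part (ii) is unavoidable, since a constant price has zero regret whenever it happens to be optimal.

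**Remark 1** *(Differences with a Known Horizon).* Replace the weights $t_k^{-1/2}$ in (6) by 1. The plan with stages $(0,0,\sqrt{K/\gamma})$ and $(K-1,m_1,0)$ then costs at most $2\sqrt{\gamma K}$. Lemma 1, the choice of pairs and estimate (12) below apply equally to this cost. A seller who knows $T$ can therefore run one epoch of scale $T/K$, with regret at most $(\sigma_R\sqrt\gamma+O(K^{-1/2})+o(1))\sqrt T$. This is the familiar explore-then-commit balance. Since $\Lambda(\gamma)\ge L(\gamma)>\sqrt\gamma$, no fixed-horizon lower bound can yield Theorem 1(ii).

## 4. Numerical Evaluation

Table 1 evaluates the formulas of Proposition 3, rounded outwards. It also lists the known-horizon value $\sqrt\gamma$ and the value $\sqrt{2\gamma}=\min_j(1/j+\gamma j/2)$. The latter is the cost rate of buying information $j\sqrt t$ by time $t$ and pricing myopically on that information alone.

**Table 1.** Regret constants in units of $\sigma_R$.

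| $\gamma$ | Known horizon | Lower bound on $\Lambda$ | Upper bound on $\Lambda$ | Separate exploration |
|---|---|---|---|---|
| 0.25 | 0.500 | 0.676 | 0.677 | 0.707 |
| 0.50 | 0.707 | 0.905 | 0.914 | 1.000 |
| 0.75 | 0.866 | 1.032 | 1.106 | 1.225 |
| 1.00 | 1.000 | 1.060 | 1.136 | 1.414 |

For linear demand with Normal errors, the optimal constant is $\Lambda(1)p^*\sigma$. It is at least 19% below the constant for separate exploration.

## 5. Conclusions and Future Research

In the model of den Boer and Zwart, the factor $T^\delta$ can be removed, and the optimal constant without a known horizon is $\Lambda(\gamma)\sigma_R$. Our policy is an asymptotic construction: it randomizes and discards data, and we make no claim about short horizons. It would be useful to attain the constant with a simple feedback rule, to compute $\Lambda(1)$ more precisely, and to treat several products.

## 6. Appendix

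### 6.1. Proof of Lemma 1

Take a plan of finite cost in innovation form. Its actions are measurable functions of the earlier innovations and of an independent random seed. Fix a value of the seed whose conditional cost is at most the average.

For fixed innovations, the integrand of the cost is continuous in the actions. Since $|m_k|\le\sum_i|\xi_i|$, it is at most $C(1+\sum_i\xi_i^2+\sum_k(d_kz_k^2+e_k))$. This bound is integrable because the cost is finite. By dominated convergence, each of the following changes alters the cost by arbitrarily little.

1. Truncate $z_k$ and $e_k$ at a high level.
2. Approximate $t_{k+1}$, $z_k$ and $e_k\ge0$ almost everywhere by uniformly bounded continuous functions of $(\xi_1,\dots,\xi_k)$, keeping $t_N=K$. Restore $1\le t_1\le\dots\le t_N$ by projecting onto $[1,K]$ and taking running maxima.
3. Replace $d_k$ by $(1-\epsilon)d_k+\epsilon(K-1)/N$, and $e_k$ by $e_k+\epsilon$.

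The resulting plan is regular. ∎

### 6.2. Proof of Proposition 1

Suppose that the assertion fails. The regret is measurable in $a$. Hence there are $c\ge0$, $T_0$ and a compact $\mathcal E\subset\Theta$ of positive measure on which
$$\mathrm{Regret}(T,\psi)\le c\sqrt T\quad(T\ge T_0),\qquad c<\sigma_R\frac{V_\gamma(K)-2}{3+\log K}. \tag{7}$$

**Step 1: A local prior concentrated on $\mathcal E$.** For $u\in\mathbb R^2$ and $n\in\mathbb N$, let
$$\Phi_{n,u}(a)=a+u_0n^{-1/2}(1,0)+u_1n^{-1/4}(-p(a),1).$$
On $\mathcal E$, the map $\Phi_{n,u}-\mathrm{id}$ tends to zero uniformly, and so does its Lipschitz constant. Any open $O\supset\mathcal E$ eventually contains $\Phi_{n,u}(\mathcal E)$. Thus $\{a\in\mathcal E:\Phi_{n,u}(a)\notin\mathcal E\}$ has measure at most $(1+o(1))|O\setminus\mathcal E|$. Since $O$ is arbitrary, this measure tends to zero.

Integrate over a standard normal $u$ and pass to a subsequence. We obtain $a\in\mathcal E$ with $\mathbb P(\Phi_{n,u}(a)\notin\mathcal E)\to0$. By absolute continuity, this holds for every nondegenerate normal law of $u$.

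Fix this $a$, and evaluate the quantities of Section 2 there. Let $a^n(\beta,\theta)=\Phi_{n,u}(a)$ with $u=(\beta/\sqrt{w(p^*)},\theta s/g)$. Let $\phi$ be the standard normal law on $\mathbb R^2$, and put $\mathcal E_n=\{(\beta,\theta):a^n\in\mathcal E\}$. Then $\phi(\mathcal E_n)\to1$. Write $P_n$ for the law of the data under $a$, and $Q_n$ for the joint law under the prior $\phi(\cdot\mid\mathcal E_n)$.

For period $i$, put $z_i=n^{1/4}(p_i-p^*)/s$ and $x_i=a_0+a_1p_i$. Passing from $a$ to $a^n$ shifts $x_i$ by $\delta_i$. By the definition of $s$ and (2),
$$\delta_i=\frac{\beta+\theta z_i}{\sqrt{nw(p^*)}},\qquad p(a^n)=p^*+sn^{-1/4}(\theta+o(1)), \tag{8}$$
uniformly for bounded $(\beta,\theta)$.

**Step 2: The information clock.** After period $(K-1)n$, replace the policy by alternating between $p_l$ and $p_h$. Put $\omega_i=w(p_i)/(nw(p^*))$ and
$$t(i)=1+\sum_{j\le i}\omega_j,\qquad y(i)=\frac{\sum_{j\le i}\omega_jz_j}{t(i)},\qquad J(i)=1+\sum_{j\le i}\omega_jz_j^2-t(i)y(i)^2.$$
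These follow recursion (4) with actions $(\omega_i,z_i,0)$. In particular, the increments of $J$ lie in $[0,Cn^{-1/2}]$. Also,
$$J(i)-1=y(i)^2+\sum_{j\le i}\omega_j(z_j-y(i))^2,$$
and each pair of alternating periods contributes at least $n^{-1/2}/C$ to this sum.

For $k=1,\dots,K$, let $\tau_k=\min\{i\ge0:J(i)\ge k\}$. On every path and for large $n$,
$$\tau_K\le(K-1)n+C\sqrt n\le Kn,\qquad J(\tau_k)=k+O(n^{-1/2}),\qquad \sum_{i\le\tau_K}\omega_i(1+z_i^2)\le C.$$
Thus $\sum_{i\le\tau_K}(p_i-p^*)^2\le C\sqrt n$. It follows that $n^{-1}\sum_{i\le\tau_K}|f(p_i)|\to0$, uniformly over paths, for each continuous $f$ with $f(p^*)=0$. In particular,
$$\max_{i\le\tau_K}|t(i)-1-i/n|\to0,\qquad \sum_{i\le\tau_K}\omega_i(\Gamma(p_i)-1)^2\to0. \tag{9}$$

**Step 3: The posterior at $\tau_k$.** In this step, sums run over $i\le\tau_k$. Under $P_n$, the variables $\epsilon_i=\eta'(x_i)(D_i-h(x_i))/\sqrt{nw(p^*)}$ are martingale differences with conditional variances $\omega_i$. Let $L_n(\beta,\theta)$ be the likelihood ratio of $a^n$ to $a$ at time $\tau_k$, set to zero outside $\mathcal E_n$. Put
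$$\tilde L_n(\beta,\theta)=\exp\Big(\sum(\beta+\theta z_i)\epsilon_i-\tfrac12\sum\omega_i(\beta+\theta z_i)^2\Big).$$

For bounded $(\beta,\theta)$, we have $\max|\delta_i|=O(n^{-1/4})$ and $\sum\delta_i^2\le C$. Let $\zeta_i=\eta(x_i+\delta_i)-\eta(x_i)=\eta'(x_i)\delta_i+O(\delta_i^2)$. On $\mathcal E_n$,
$$\log L_n=\sum\Big[\zeta_i(D_i-h(x_i))-\tfrac12\Psi''(\eta(x_i))\zeta_i^2+O(|\zeta_i|^3)\Big].$$
So $\log L_n-\log\tilde L_n$ is a martingale term of variance $O(n^{-1/2})$ plus a term $O(n^{-1/4})$.

For small $\zeta$, the conditional expectation of $\exp(\zeta(D_i-h(x_i)))$ is at most $\exp(C\zeta^2)$. Hence $L_n$ and $\tilde L_n$ are bounded in $L^2(P_n)$, locally uniformly in $(\beta,\theta)$. Together with $\phi(\mathcal E_n)\to1$, this gives $\int_A|L_n-\tilde L_n|\,d\phi\to0$ in $L^1(P_n)$ for each ball $A$.

Outside $A$, we have $\mathbb E\int_{A^c}L_n\,d\phi\le\phi(A^c)$ and $\tilde L_n\le\exp(\|(\beta,\theta)\|\,\|\sum(1,z_i)\epsilon_i\|)$, where the last sum is bounded in $L^2$. Therefore $\int|L_n-\tilde L_n|\,d\phi\to0$ in $P_n$-probability. The same bounds show that $\int L_n\,d\phi$ is uniformly integrable. Hence the law of the data up to $\tau_k$ under $Q_n$ is contiguous to that under $P_n$.

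The measure $\tilde L_n\,d\phi$ has mass bounded away from zero. It is proportional to a normal law with tight mean and precision matrix
$$\begin{pmatrix}t(\tau_k)&t(\tau_k)y(\tau_k)\\ t(\tau_k)y(\tau_k)&1+\sum\omega_iz_i^2\end{pmatrix}.$$
Its $\theta$-marginal has variance $1/J(\tau_k)$; call its mean $\mu_k^n$. Consequently, the total variation distance between the posterior of $\theta$ at $\tau_k$ and $N(\mu_k^n,1/k)$ tends to zero in $Q_n$-probability.

**Step 4: Passing to the limit.** For $2\le k\le K$ and $1\le l\le K$, let cell $(k,l)$ consist of the periods in $(\tau_{k-1},\tau_k]\cap((l-1)n,ln]$. In lexicographic order, the nonempty cells are consecutive. For each cell, form the sums
$$d=\sum\omega_i,\qquad Z=\sum\omega_iz_i,\qquad W=\sum\omega_iz_i^2,\qquad H=\sum\omega_i\Gamma(p_i)(z_i-\theta)^2.$$
These, $(\beta,\theta)$ and the $\mu_k^n$ are jointly tight under $Q_n$. Pass to a weakly convergent subsequence, realized with almost sure convergence. Denote the limits by $d,Z,W,H,\theta$ and $\mu_k$.

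Since $Z^2\le dW$, we can put $z=Z/d$, with $z=0$ if $d=0$, and $e=W-dz^2\ge0$. We claim that
$$H\ge d(z-\theta)^2+\gamma e. \tag{10}$$
Before the limit, $\Gamma\ge\gamma$ gives, for every $\alpha\in\mathbb R$,
$$H\ge\gamma\sum\omega_i(z_i-\theta)^2+\sum\omega_i(\Gamma(p_i)-\gamma)\big(2\alpha(z_i-\theta)-\alpha^2\big).$$
By (9) and Cauchy–Schwarz, replacing $\Gamma(p_i)$ by 1 in the last sum causes a vanishing error. In the limit,
$$H\ge\gamma\big(d(z-\theta)^2+e\big)+(1-\gamma)d\big(2\alpha(z-\theta)-\alpha^2\big).$$
This holds for all rational $\alpha$, hence for all real $\alpha$. Taking $\alpha=z-\theta$ proves (10).

By (8), $\Delta(p_i,a^n)=\frac12\kappa(p_i,a^n)s^2n^{-1/2}(z_i-\theta-o(1))^2$. Moreover, $\kappa(p_i,a^n)=(1+o(1))\kappa(p^*)\Gamma(p_i)n\omega_i$, uniformly in $i$. By (2), the loss in a cell is thus $\frac12\sigma_R\sqrt n\,(H+o_P(1))$.

The prior is supported where (7) holds. Fatou's lemma and summation by parts therefore give
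$$\mathbb E\sum_k\sum_{l<K}\frac{H_{k,l}}{\sqrt l}\le\frac{2c}{\sigma_R}\sum_{l<K}\frac{\sqrt l-\sqrt{l-1}}{\sqrt l}\le\frac{2c}{\sigma_R}\sum_{l<K}\frac1{2l-1}\le\frac c{\sigma_R}(3+\log K). \tag{11}$$

**Step 5: Constructing a plan.** Let $\mathcal G_k$ be generated by the limits $\mu_j$ and $(d,Z,W)_{j,l}$ with $j\le k$. Apply Step 3 and test against bounded continuous functions of these variables. This gives
$$\mathbb E[\exp(\mathrm i u\theta)\mid\mathcal G_k]=\exp\big(\mathrm i u\mu_k-u^2/(2k)\big),\qquad u\in\mathbb R.$$
By the tower property, $\mu_{k+1}-\mu_k$ is independent of $\mathcal G_k$, with law $N(0,\frac1k-\frac1{k+1})$. Also $\mu_1=0$. Define $\mu_{K+1}$ by adding an independent increment of the corresponding law.

Consider the opening stage $(0,0,1)$, then the stages $(d,z,e)_{k,l}$ in lexicographic order, and finally the closing stage $(K-t,m,0)$. The last duration is nonnegative by (9) and the bound on $\tau_K$.

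In (4), a stage increases $J+ty^2$ by $dz^2+e$. Hence the state at the end of each cell is the limit of $(t(i),y(i),J(i)+1)$. In particular, the stages with first index $k$ begin at $J=k$ and end at $J=k+1$. Set $m=\mu_k$ and $m=\mu_{k+1}$ at these points, and fill in the intermediate values of $m$ by independent Brownian bridges in the variable $1-1/J$.

All actions with first index $k$ are $\mathcal G_k$-measurable, so this is a plan in innovation form. For each such stage,
$$\mathbb E\big[(z-m)^2+1/J\mid\mathcal G_k\big]=(z-\mu_k)^2+1/k=\mathbb E\big[(z-\theta)^2\mid\mathcal G_k\big].$$

By (9), a stage $(k,l)$ with $(d,e)\ne(0,0)$ begins at $t\ge l$. In particular, nontrivial stages with $l=K$ occur only when $t=K$, after which all durations vanish. We may set $e=0$ in these stages without changing any other term of the cost.

The opening stage costs $\gamma\le1$, and the closing stage costs at most $(K-1)/(K+1)$. By (10) and (11), $V_\gamma(K)\le2+c(3+\log K)/\sigma_R$. This contradicts (7). ∎

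### 6.3. Proof of Proposition 2

**Moment bounds.** Consider an epoch of scale $n\ge1$. Projection onto $\Theta_1$ at most doubles an estimation error. The quantities $\check p-p_l$ and $\check\ell(p_l)$ are bounded, and bounded away from zero. By (3), both $\check a-a$ and $\tilde a-a$ therefore have $L^\rho$ norm at most $Cn^{-1/4}$.

Since $p(\cdot)$ is Lipschitz on $\Theta_1$, Step 1 has expected loss at most $B_0\sqrt n$, where $B_0$ depends only on $\mathcal C$. The plans are bounded, and $\check\ell(q_i)$ is bounded on the support of $\chi_i$. So the loss of the whole epoch, divided by $\sqrt n$, is at most
$$C\big(1+\sqrt n\,\|\check a-a\|^2+\sqrt n\,\|\tilde a-a\|^2\big).$$
This is bounded in $L^{\rho/2}$, and hence uniformly integrable.

**The limit of an epoch.** Let $n\to\infty$ along any sequence of instances in $\mathcal C$ whose parameters $(a,\sigma)$ converge. Then $(\check a,\check\sigma)$ is consistent, and pair $i$ is selected with limiting probability $\chi_i(a)$. The projections onto $\Theta_1$ and $\mathcal P$ are inactive with probability tending to one.

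Put $\theta_n=n^{1/4}(g/s)(a_1-\tilde a_1)$. In Step 1(b), the error at $\check p$ is $O_P(n^{-1/2})$, so the error at $p_l$ dominates. By (3) and the definition of $\ell$, we get $\theta_n\Rightarrow N(0,1)$ and
$$a-\tilde a=(a_1-\tilde a_1)(-p^*,1)+o_P(n^{-1/4}).$$
By (2), $p^*-\tilde p=sn^{-1/4}(\theta_n+o_P(1))$.

Let $\beta_n=\sqrt{n\check w}\,(a-\tilde a)\cdot(1,\tilde p)$. Using $s^2\sqrt{w(p^*)}=g$, we obtain
$$\bar Y_0=\beta_n+\epsilon+o_P(1),\qquad Y_k=\beta_n+\theta_nz_k+\frac{\epsilon_k}{\sqrt{d_k}}+o_P(1),\qquad Y_k'=\theta_n+\frac{\epsilon_k'}{\sqrt{e_k}}+o_P(1),$$
where $\epsilon,\epsilon_k,\epsilon_k'$ are, up to sign, the normalized errors in (3). Since (3) holds conditionally and uniformly, these errors and $\theta_n$ converge jointly to independent standard normal variables, independent of $i$.

The term $\beta_n$ cancels from $Y_k-\bar Y_k$. The plan is regular, so the continuous mapping theorem and induction give joint convergence of all actions and signals.

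We check that the limit follows the plan. Let $N_k$ be the limit of $\bar Y_k-\beta_n-\theta_ny_k$. Suppose that, given $\theta$ and the earlier signals, $N_k\sim N(0,1/t_k)$; this is true for $k=0$. The variables
$$\frac{\epsilon_k}{\sqrt{d_k}}-N_k\qquad\text{and}\qquad N_{k+1}=\frac{t_kN_k+\sqrt{d_k}\,\epsilon_k}{t_{k+1}}$$
are conditionally jointly normal and uncorrelated. Their variances are $t_{k+1}/(t_kd_k)$ and $1/t_{k+1}$. Hence $G_k$ is conditionally normal with mean $\theta(J_{k+1}-J_k)$ and variance $J_{k+1}-J_k$, and the induction continues.

By (2), the loss in stage $k$ is
$$\tfrac12\sigma_R\sqrt n\,\big[d_k(z_k-\theta_n)^2+\Gamma(q)e_k+o_P(1)\big].$$
Let $R_n(t)$ be $n^{-1/2}$ times the expected loss in the first $tn$ periods of the epoch, or in the whole epoch if it is shorter. Stage $k$ begins after at least $t_kn$ periods. Uniform integrability and the portmanteau theorem give, for $t\in[1,\infty]$,
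$$\limsup_n R_n(t)\le B_0+\frac{\sigma_R}2\sum_i\chi_i(a)\,\mathbb E_i\sum_k\mathbf 1_{\{t_k\le t\}}\big[d_k(z_k-\theta)^2+\Gamma(q_i)e_k\big]. \tag{12}$$
Here $\mathbb E_i$ refers to plan $i$, and the right side is evaluated at the limiting parameters.

**Summing the epochs.** An epoch of scale $n$ lasts at least $Kn$ periods, which is the scale of the next epoch. For $T\ge K$, only epochs with $n\le T$ therefore contribute, and each contributes at most $\sqrt n\,R_n(T/n)$. Averaging over $U$ gives
$$\mathrm{Regret}(T)\le\int_1^T\sqrt n\,R_n(T/n)\frac{dn}{n\log K}=\frac{\sqrt T}{\log K}\int_1^TR_{T/t}(t)\,t^{-3/2}\,dt.$$

The functions $R_n$ are uniformly bounded, and $\int_{t_k}^\infty t^{-3/2}dt=2t_k^{-1/2}$. Let $T\to\infty$ along instances with convergent parameters. By the reverse Fatou lemma, (12) and the choice of the pairs,
$$\limsup\frac{\mathrm{Regret}(T)}{\sqrt T}\le\frac{2B_0+\sigma_R(V_\gamma(K)+1)}{\log K}.$$
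The parameters range over a compact set, on which the right side is continuous. The assertion thus holds uniformly for large $T$, with $B=2B_0+\max_{\mathcal C}\sigma_R+1$. The remaining values of $T$ are absorbed in $B'$. ∎

### 6.4. Proof of Theorem 1

Part (ii) follows from Proposition 1 by taking the union of the null sets over $K$.

For part (i), let $\mathcal C_i$ have $M=i$, $\rho=2+1/i$, and parameter sets increasing to $\Theta$. Each instance belongs to $\mathcal C_i$ for all large $i$. Choose $K_i>i$ with $\log K_i\ge iB(\mathcal C_i)$, and let $\psi_i=\mathrm{CIP}(\mathcal C_i,K_i)$. For a fixed instance and all large $i$, Proposition 2 gives
$$\mathrm{Regret}(T,\psi_i)\le c_i\sqrt T+B_i',\qquad \limsup_ic_i\le\Lambda(\gamma)\sigma_R.$$
The constants $B_i'\ge0$ do not depend on the instance, and $\Lambda(\gamma)$ is finite by Proposition 3.

Choose positive integers $b_i\ge b_{i-1}+i$ with $2^{b_i}\ge i\sum_{j\le i+1}B_j'$. Put $T_0=0$, and draw $T_i$ uniformly from $\{4^{b_i+1},\dots,4^{b_i+i}\}$, independently of everything else. The policy $\psi^*$ runs a fresh copy of $\psi_i$ in periods $T_{i-1}+1,\dots,T_i$.

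Given the switching times, let $I$ satisfy $T_{I-1}<T\le T_I$. Then $I\to\infty$ as $T\to\infty$, uniformly over the switching times. For large $T$, the conditional regret is at most
$$O(1)+c_I\sqrt T+\sum_{j\le I}B_j'+C\sum_{j<I}\sqrt{T_j}.$$
The third term is at most $\sqrt T/(I-1)$. The expectation of the last sum is
$$\sum_{u:\,4^u<T}2^u\,\mathbb P(4^u\text{ is a switching time})=o(\sqrt T),$$
because these probabilities tend to zero. This proves (i). ∎

### 6.5. Proof of Corollary 1

The two examples in Section 2.1, with $\mathcal P=[1,2]$, realize every $\gamma\in(0,1]$ with exponential family demand. Take a class that contains all parameters near such an instance. Apply Proposition 1 to the policy $\mathrm{CIP}(\mathcal C,K')$, and use Proposition 2. This gives
$$\frac{V_\gamma(K)-2}{3+\log K}\le\frac{V_\gamma(K')+B/\sigma_R}{\log K'}\qquad(K,K'\ge2)$$
for almost every nearby parameter. By continuity it holds at the instance itself. Letting $K'\to\infty$, and separately $K\to\infty$, yields
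$$\Lambda(\gamma)\log K-B/\sigma_R\le V_\gamma(K)\le2+\Lambda(\gamma)(3+\log K).\qquad∎$$

### 6.6. Proof of Proposition 3

**Lower bound.** Take a regular plan and run each stage continuously. First the clock advances from $t_k$ to $t_{k+1}$, with $dy=(z_k-y)\,dt/t$ and $dJ=(z_k-y)^2dt$. Then the clock is frozen while $J$ increases by $e_k$. This reproduces (4). Reveal the signal as a Brownian motion with drift $\theta$ in the variable $J$. The posterior mean $m$ is then a continuous martingale with $d\langle m\rangle=dJ/J^2$.

Put
$$x=t^{1/4}(y-m),\qquad u=t^{1/4}(z-y),\qquad j=J/\sqrt t,\qquad \tau=\log t.$$
Let $d\pi=t^{-1/2}dJ$ while the clock is frozen, and $d\pi=0$ otherwise. Since $t_k\le t$ during stage $k$, the cost is at least
$$\mathbb E\int\big[(u+x)^2+1/j\big]d\tau+\gamma\,\mathbb E\int d\pi.$$
For smooth $\varphi(x,j)$, Itô's formula gives $d\varphi=\mathcal A\varphi\,d\tau+\mathcal L\varphi\,d\pi$ plus a local martingale term, where
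$$\mathcal L\varphi=\varphi_j+\frac{\varphi_{xx}}{2j^2},\qquad \mathcal A\varphi=\Big(\frac x4+u\Big)\varphi_x-\frac j2\varphi_j+u^2\mathcal L\varphi.$$
For the functions used below, $\varphi_x$ grows at most linearly, so this term is a true martingale.

Take $\varphi_0=-(1-\lambda)(x^2+1/j)-cj\le0$. Put $b=\lambda/(1-c)$ and $j_0=\sqrt{(1+\lambda)/c}$. Then $\mathcal L\varphi_0=-c\ge-\gamma$, and
$$(u+x)^2+\frac1j+\mathcal A\varphi_0=L(\gamma)+S,\qquad S=(1-c)(u+bx)^2+\frac{c(j-j_0)^2}{2j}\ge0.$$
Integrating gives $V_\gamma(K)\ge L(\gamma)\log K+\varphi_0(0,1)$. Thus $\Lambda(\gamma)\ge L(\gamma)$.

**Strictness.** Let $\gamma>c=9/10$, and put $x_0=\sqrt{j_0/2}/b$. Choose a smooth $f_1$ that has the sign of $x^2-x_0^2$ and equals 1 for large $|x|$. Choose a smooth, compactly supported $f_2$ that equals $(x^2-x_0^2)^2$ near $\pm x_0$.

Using cutoffs in $j$, construct a smooth $f=f_0(j)+F(x,j)$ that equals $(j-j_0)f_1(x)+\delta f_2(x)$ for $j$ near $j_0$. Here $f_0'\ge0$ has compact support in $(0,\infty)$, and $F$ has compact support in $\mathbb R\times(0,\infty)$. On $\{S=0\}$,
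$$\mathcal Af=b^2(x^2-x_0^2)f_1(x)+\delta\Big[\big(\tfrac14-b\big)xf_2'(x)+\frac{b^2x^2}{2j_0^2}f_2''(x)\Big].$$
The bracket is bounded, and positive at $\pm x_0$. The first term is positive elsewhere and tends to infinity with $|x|$. So for small $\delta>0$, $\mathcal Af$ has a positive lower bound on $\{S=0\}$.

For large $|x|$, we have $\mathcal Af=(u^2-j/2)f_0'(j)$. With compactness, this yields $\delta'>0$ such that $\mathcal Af\ge\delta'$ on $\{S\le\delta'\}$. Everywhere, $\mathcal Af\ge-C(1+S)$, and $f$ and $\mathcal Lf$ are bounded. For small $\epsilon>0$ we therefore have
$$\mathcal L(\varphi_0+\epsilon f)\ge-\gamma,\qquad S+\epsilon\mathcal Af\ge\epsilon\delta'.$$
Applying the preceding argument to $\varphi_0+\epsilon f$ gives $\Lambda(\gamma)\ge L(\gamma)+\epsilon\delta'$.

**Upper bounds.** Fix $j\ge1$ and an odd Lipschitz function $u$ with $\limsup_{x\to\infty}(x/4+u(x))<0$. We show that
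$$\Lambda(\gamma)\le\frac1j+\mathbb E\Big[(u(X)+X)^2+\gamma\big(j/2-u(X)^2\big)^+\Big], \tag{13}$$
where $X$ has density proportional to $\exp\big(4j\int_0^x(x'/4+u(x'))\,dx'\big)$.

Open with the stage $(0,0,j-1)$. Then use the times $t_k=\exp(k\epsilon)$, where $\epsilon=(\log K)/N$. In each stage, buy the least amount $e_k$ for which $J$ increases by at least $j(\sqrt{t_{k+1}}-\sqrt{t_k})$. Rescale the signal and add independent noise so that it carries exactly this much information.

Let $\hat m_k$ be the posterior mean given the degraded signals. The corresponding posterior variance is $1/(j\sqrt{t_k})$. Put $X_k=t_k^{1/4}(y_k-\hat m_k)$ and $z_k=y_k+t_k^{-1/4}u(X_k)$. Then
$$X_{k+1}=\exp(\epsilon/4)\Big[X_k+(1-\exp(-\epsilon))u(X_k)-\sqrt{(1-\exp(-\epsilon/2))/j}\;\hat\xi_{k+1}\Big],$$
with independent standard normal $\hat\xi_k$. The conditional cost of stage $k$ is
$$\epsilon\Big[\frac1j+(u(X_k)+X_k)^2+\gamma\big(j/2-u(X_k)^2\big)^+\Big]+O\big(\epsilon^2(1+X_k^2)\big).$$

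Up to errors $O(\epsilon^2(1+|X_k|))$ in the drift and $O(\epsilon^{3/2})$ in the noise coefficient, the recursion is the Euler scheme for
$$dX=(X/4+u(X))\,d\tau+(2j)^{-1/2}dW.$$
The coefficients are Lipschitz, so the scheme converges in mean square on $[0,\log K]$ as $N\to\infty$. Because of the inward drift, the diffusion is ergodic with the stated invariant density, and its moments are bounded in time. Dividing the cost by $\log K$ and letting $K\to\infty$ proves (13).

For (ii), take $j=j_0$ and $u(x)=-bx$, where now $c=\gamma$ and $b=(1+\lambda)/(2\lambda)$. Then $X$ is normal with variance $\lambda/(j_0(2+\lambda))$, and $\mathbb E[u(X)^2]=\nu j_0/2$. Write $(j/2-u^2)^+=j/2-u^2+(u^2-j/2)^+$. The right side of (13) becomes
$$\frac{1+\lambda}{2j_0}+\frac{\gamma j_0}2+\frac{\gamma j_0}2\,\mathbb E(\nu\xi^2-1)^+.$$
Since $\gamma j_0=(1+\lambda)/j_0=L(\gamma)$, this proves (ii).

For (iii), take $\gamma=1$, $j=1.4$ and $u(x)=-x/4-0.7\,\mathrm{sgn}(x)$. Inequality (13) extends to this $u$ by Lipschitz approximation of the sign and dominated convergence. Now $|X|$ is exponential with mean $\mu=1/3.92$, and the right side of (13) equals
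$$\frac1{1.4}+0.7+\mu^2-1.4\mu+\Big(\frac{\sqrt{0.7}\,\mu}2+\frac{\mu^2}8\Big)\exp\Big(-\frac{4(\sqrt{0.7}-0.7)}\mu\Big)=1.1356\ldots$$
Finally, $\Lambda$ is nondecreasing in $\gamma$. ∎
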